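# The sharp width exponent for the smallest eigenvalue of the NTK on arbitrary spherical data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the smallest eigenvalue of the neural tangent kernel (NTK) hold only once a network is wide enough. For $n$ arbitrary $\delta$-separated points on $\mathbb S^{d-1}$ with $d$ fixed, existing results for shallow ReLU networks need at least of order $n/\delta$ neurons. We show that of order
$$\delta^{-1}\min\big\{n^{1-\frac{2}{d(d-1)}},\ \delta^{-(d-2)}\big\}\log n$$
neurons already give a smallest eigenvalue of the optimal order $\delta$. We also construct datasets showing that each term of the minimum is optimal up to the logarithm. On $\mathbb S^2$ this determines the worst-case width, $\min\{n^{2/3}/\delta,\delta^{-2}\}$, up to a factor $\log n$. A variant with absolute constants shows that $\tilde O(n+d)$ parameters suffice for uniform data in every dimension $d\ge3$. The proofs combine random tessellations, Busemann's intersection inequality and an uncertainty principle for the hemisphere transform.

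## 1 Introduction

The neural tangent kernel (Jacot et al., 2018) describes how the predictions of a network move under gradient descent. Its smallest eigenvalue at initialization sets the rate in many convergence theorems (Du et al., 2019; Oymak and Soltanolkotabi, 2020) and measures how stably the linearized network fits arbitrary labels. A bound on this eigenvalue has two parts: its size, and the width at which it becomes valid.

Karhadkar, Murray and Montúfar (2024), henceforth KMM, proved such a bound for arbitrary separated data on a sphere, allowing the dimension to stay fixed as the sample grows. The correct size of the eigenvalue has since been found (Liu et al., 2025; Song, 2026). The width is still obtained by bounding the contribution of every neuron by its largest possible norm, which in fixed dimension costs $n$ divided by the eigenvalue. Here we show that this loses a polynomial factor, and we find the correct exponent.

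We consider the network
$$f(x)=\frac1{\sqrt{d_1}}\sum_{j=1}^{d_1}v_j\,\sigma(\langle w_j,x\rangle),\qquad \sigma(t)=\max\{0,t\},$$
with independent parameters $w_j\sim\mathcal N(0,I_d)$ and $v_j\sim\mathcal N(0,1)$. We write $\dot\sigma(t)=\mathbf 1[t>0]$. For data $X=[x_1,\dots,x_n]$ on $\mathbb S^{d-1}$, the NTK is the matrix $K_{ik}=\langle\nabla f(x_i),\nabla f(x_k)\rangle$, with gradients taken in all parameters. For $\delta\in(0,\sqrt2]$, the data is *$\delta$-separated* if $\|x_i\pm x_k\|\ge\delta$ for both signs and all $i\ne k$. Throughout, $d\ge3$, $n\ge2$, and
$$W=\frac1\delta\min\big\{n^{\alpha},\ \delta^{-(d-2)}\big\},\qquad \alpha=1-\frac2{d(d-1)}.$$

**Main contributions.**

- Theorem 1 shows that $d_1\gtrsim_d W\log(n/\epsilon)$ gives $\lambda_{\min}(K)\gtrsim_d\delta$ with probability $1-\epsilon$, for every $\delta$-separated dataset.
- Theorem 9 shows that width of order $W$ is necessary. This holds for all large $n$ and small $\delta$ when $d=3$, and outside one intermediate range of $n$ when $d\ge4$. In particular, $\alpha$ is optimal in every dimension.
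- Theorem 2 gives a data-dependent width with absolute constants. For uniform data it reduces the parameter count $n^{1+4/(d-1)}$ of KMM to $n+d$, up to logarithms, in all dimensions at once (Corollary 3).

The table compares the guarantees for fixed $d$, omitting logarithms.

| | Bound on $\lambda_{\min}(K)$ | Width, arbitrary data | Width, uniform data on $\mathbb S^2$ |
|---|---|---|---|
| KMM | $\delta^2$ | $n/\delta^2$ | $n^3$ |
| Liu et al. or Song, with matrix Chernoff | $\delta$ | $n/\delta$ | $n^2$ |
| This paper | $\delta$ | $\min\{n^\alpha/\delta,\ \delta^{-(d-1)}\}$ | $n$ |

Section 2 discusses earlier work, Section 3 presents the sufficient conditions and Section 4 the necessary one. Complete proofs are in the appendices.

**Notations.** The symbol $\lesssim$ hides an absolute constant and $\lesssim_d$ a constant depending only on $d$. In a hypothesis, the hidden constant is taken sufficiently large. We use $\preceq$ for the positive semidefinite order and $\odot$ for the entrywise product. The uniform probability measure on $\mathbb S^{d-1}$ is $\mu$. Expectations and $L^q$ norms of functions of $u\in\mathbb S^{d-1}$ refer to $\mu$. Radii of caps are Euclidean distances.

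## 2 Related work

**Prior work on the smallest eigenvalue of the NTK.** For random data of growing dimension, Nguyen et al. (2021) obtain tight bounds at nearly linear width. Montanari and Zhong (2022) and Bombari et al. (2022) reach a nearly linear number of parameters. None of these results covers fixed $d$.

For separated data, early bounds are due to Oymak and Soltanolkotabi (2020) and Panigrahi et al. (2020). KMM (Theorem 1) prove $\lambda_{\min}(K)\gtrsim\lambda$ for $\lambda=(1+d\log(1/\delta)/\log d)^{-3}\delta^2$, provided $d_1\gtrsim\|X\|^2\lambda^{-1}\log(n/\epsilon)$. Note that $\|X\|^2\ge n/d$.

At infinite width, Liu et al. (2025) obtain the order $\delta$ in fixed dimension. Song (2026) proves the dimension-free bound $\delta/\sqrt{\log n}$ and shows that it is tight in the worst case. The matrix Chernoff argument of KMM transfers these results to width $\tilde O(\|X\|^2/\delta)$. For random feature matrices, Becchetti et al. (2026) prove full rank at width $O(n/\delta)$, and an eigenvalue bound for sign features at width $\tilde O(n/\delta)$. The order $\delta$ in our theorem is therefore known, and our contribution is the width.

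**Prior work on the tools.** Leverage scores are a standard way to count random features (Bach, 2017; Avron et al., 2017). Cohen et al. (2015) showed that all leverage scores of a matrix can be made small by reweighting few rows. Lemma 5 is a version of their result, with weights as in robust scatter estimation (Maronna, 1976). What we add is that the reweighted rows have large *original* leverage on average.

Kernels defined by random partitions appear in Rahimi and Recht (2007), and the view of the NTK as a hemisphere transform is taken from KMM. Lemma 8 is an uncertainty principle in the spirit of Donoho and Stark (1989), proved by a transversality argument of the type of Loomis and Whitney (1949). Comparing nearby weights in order to isolate a data point is also central to Becchetti et al. (2026). The Fourier analysis of half-space sums in Appendix C is classical in discrepancy theory (Beck and Chen, 1987).

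## 3 Shallow networks

Our main result is the following.

**Theorem 1.** *Let $\epsilon\in(0,1)$, let $x_1,\dots,x_n\in\mathbb S^{d-1}$ be $\delta$-separated, and let $\delta'=\min_{i\ne k}\|x_i-x_k\|$. If*
$$d_1\gtrsim_d\frac1\delta\min\big\{n^{1-\frac2{d(d-1)}},\ \delta^{-(d-2)}\big\}\log\frac n\epsilon,$$
*then with probability at least $1-\epsilon$,*
$$\delta\lesssim_d\lambda_{\min}(K)\lesssim\delta'.$$

The proof is in Appendix B.6. The assumption on the data is the same as in KMM. For fixed $d$, the width is smaller than $(n/\delta)\log(n/\epsilon)$ by a power of $n$ for every dataset. For well-spread data, where $n$ has order $\delta^{-(d-1)}$, it is $O_d(n\log(n/\epsilon))$. Since $K$ has rank at most $dd_1$, it is singular below width $n/d$.

The constants in Theorem 1 depend on $d$. The next result has absolute constants. It uses the largest density of the data in a slab,
$$\Gamma=\sup_{u\in\mathbb S^{d-1}}\ \sup_{r\ge\delta}\ \frac{\#\{i:|\langle u,x_i\rangle|\le r\}}r\in\Big[\frac1\delta,\frac n\delta\Big].$$
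Let $H_{ik}=\langle x_i,x_k\rangle\,\mathbb E[\dot\sigma(\langle u,x_i\rangle)\dot\sigma(\langle u,x_k\rangle)]$ be the infinite-width kernel of the inner layer.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and let the data be $\delta$-separated. If $d_1\gtrsim\Gamma\log(n)\log^2(4/\delta)\log(n/\epsilon)$, then $K\succeq H/8$ with probability at least $1-\epsilon$.*

**Corollary 3.** *Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$, let $\epsilon\in(0,1)$, and put $\lambda=(\epsilon/n^2)^{1/(d-1)}$. If*
$$d_1\gtrsim\Big(\frac nd+\frac1\lambda\Big)\log^5\frac n\epsilon,$$
*then with probability at least $1-\epsilon$ we have both $\lambda_{\min}(K)\gtrsim\lambda/\sqrt{\log n}$ and $\lambda_{\min}(K)\gtrsim_d\lambda$.*

Both results are proved in Appendix B.7. For fixed $\epsilon$, the inequality $n^{2/(d-1)}\le1+2n/(d-1)$ shows that $dd_1=O((n+d)\log^5n)$ parameters suffice. This is optimal up to logarithms.

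### 3.1 Proof outline for Theorem 1

For $w\in\mathbb R^d$, define $J(w)\in\mathbb R^{d\times n}$ and $Z(w)\in\mathbb R^{n\times n}$ by
$$J(w)z=\sum_{i=1}^nz_i\,\dot\sigma(\langle w,x_i\rangle)\,x_i,\qquad Z(w)=J(w)^TJ(w).$$
Thus $u\mapsto J(u)z$ is a vector-valued hemisphere transform, and $H=\mathbb EZ(u)$. With $u_j=w_j/\|w_j\|$,
$$z^TKz=\frac1{d_1}\sum_{j=1}^{d_1}\Big(v_j^2\|J(u_j)z\|^2+\langle w_j,J(u_j)z\rangle^2\Big).\tag{1}$$

**1) Pass to a reweighted infinite-width kernel.** Every term in (1) is nonnegative, so for a lower bound we may reduce the weight of any neurons we like.

**Lemma 4.** *Let $\chi:\mathbb S^{d-1}\to[0,1]$ be measurable. Suppose that $G=\mathbb E[\chi Z]$ is positive definite and $\chi Z\preceq MG$ almost surely. If $d_1\ge32M\log(n/\epsilon)$, then $K\succeq G/8$ with probability at least $1-\epsilon$.*

The matrix $H$ is positive definite by Lemma 8 below. Define the *leverage* of a direction by $\ell(u)=\operatorname{tr}(H^{-1}Z(u))$.

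**Lemma 5.** *For all $M,\tau>0$ there is a measurable $\chi:\mathbb S^{d-1}\to[0,1]$ such that $\chi Z\preceq M(\mathbb E[\chi Z]+\tau H)$ and the set $B=\{\chi<1\}$ satisfies*
$$M\mu(B)\le4\,\mathbb E[\ell\,\mathbf 1_B].$$

By Hölder's inequality, $\mu(B)\le(4\|\ell\|_{L^d}/M)^d$. It remains to bound $\ell$, and to find how large a set $B$ we can afford to lose.

**2) Bound the leverage by a random tessellation.** Fix $u$ orthogonal to no data point. Color the points of $Y=\{\pm x_1,\dots,\pm x_n\}$ by the sign of $\langle u,\cdot\rangle$, and call a subset *mixed* if it contains both colors.

Draw independent uniform directions $g_1,g_2,\dots$. For $k=1,2,4,\dots$, let $\mathcal P_k$ be the partition of $Y$ according to the signs of $\langle g_1,\cdot\rangle,\dots,\langle g_k,\cdot\rangle$, and let $\mathcal P_{1/2}=\{Y\}$. Let $\mathcal S_k$ consist of the unmixed classes of $\mathcal P_k$ that lie in a mixed class of $\mathcal P_{k/2}$. Put
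$$s_k(u)=\mathbb E_g|\mathcal S_k|,\qquad\Lambda(u)=\sum_{k=1,2,4,\dots}\sqrt{k\,s_k(u)}.$$

**Lemma 6.** *We have $Z(u)\preceq\Lambda(u)^2H$. Consequently $\ell(u)\le d\,\Lambda(u)^2$.*

**3) Count classes with Busemann's inequality.** The classes in $\mathcal S_k$ typically lie within $O_d(1/k)$ of $u^\perp$. Busemann's inequality limits how often a hyperplane can pass that close to many separated points.

**Lemma 7.** *For $\delta$-separated data, $\|\ell\|_{L^\infty}\lesssim_d\delta^{-(d-1)}$ and $\|\ell\|_{L^d}\lesssim_d(n/\delta)^{1-1/d}$.*

**4) Show that any small set of directions can be discarded.**

**Lemma 8.** *There is $c_d>0$ such that, for $\delta$-separated data and every measurable $B\subset\mathbb S^{d-1}$,*
$$\mu(B)\le c_d\,\delta\,n^{-\frac{d-3}{d-1}}\quad\Longrightarrow\quad\mathbb E[\mathbf 1_{B^c}Z]\succeq c_d\,\delta I.$$

**5) Balance the two estimates.** Steps 1 and 3 give $\mu(B)\lesssim_d(n/\delta)^{d-1}M^{-d}$. This meets the condition of Step 4 when $M^d$ has order $\delta^{-d}n^{d-2/(d-1)}$, that is, when $M$ has order $n^\alpha/\delta$.

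## 4 From sufficient to necessary width

The inequalities in Steps 3 and 4 can be saturated by the same dataset.

**Theorem 9.** *For every $d\ge3$ and $\eta\in(0,1)$ there is $c=c(d,\eta)>0$ with the following property. For all $n\ge1/c$ and $0<\delta\le c$, there is a $\delta$-separated dataset of at most $n$ points in $\mathbb S^{d-1}$ such that*
$$\mathbb E\,\lambda_{\min}(K)\le\eta\delta\qquad\text{whenever}\qquad d_1\le c\min\big\{W,\ n^{2/3}\delta^{-d/3}\big\}.$$

The proof is in Appendix C. Since $\eta$ is arbitrary, Markov's inequality shows that no guarantee of the form in Theorem 1 can hold at a width that is a vanishing fraction of this minimum. These datasets satisfy $\lambda_{\min}(H)\gtrsim_d\delta$, so the failure is due to finite width alone.

The minimum equals $W$ for all $n$ and $\delta$ when $d=3$. When $d\ge4$, it equals $W$ if
$$n\le\delta^{-d(d-1)/(d+2)}\qquad\text{or}\qquad n\ge\delta^{-(d-3/2)}.\tag{2}$$
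In the first range $W=n^\alpha/\delta$, and in the second $W=\delta^{-(d-1)}$. Both terms in Theorem 1 are therefore optimal up to the logarithm.

### 4.1 Proof outline for Theorem 9

The dataset has two parts, a *core* and a *shield*. We place a test vector on the core, and use the shield to cancel the response of the sampled neurons. The next lemma gives the cost of this cancellation.

**Lemma 10.** *Let $V\subset\mathbb R^n$ be a subspace and let $z\ne0$ be orthogonal to $V$. Then*
$$\mathbb E\,\lambda_{\min}(K)\le\frac{4(d+1)\Phi}{\|z\|^2},\qquad\Phi=\mathbb E_u\min_{\zeta\in V}\Big(\|J(u)(z-\zeta)\|^2+d_1\,\zeta^TH\zeta\Big).$$

The core is a lattice cube of side $Q$ carrying alternating signs. Almost all of its energy $\mathbb E\|J(u)z\|^2$ comes from hyperplanes close to a few rational directions. A projective map turns each of these nearly parallel families into a family passing near one flat of codimension two. The shield fills a thin neighborhood of these flats, so that every such hyperplane passes through $T$ columns of shield points.

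**Lemma 11.** *There is $C=C(d)\ge1$ with the following property. Let $A\ge1$, let $R,Q$ be integers with $CA\le R\le Q$, and put $L=RQ$ and $T=R^2L^{d-3}$. If $CA^2\delta L\le1$, there is a $\delta$-separated dataset of at most $C(Q^{d-1}+A^{d+1}RT)$ points such that, for every $d_1$,*
$$\mathbb E\,\lambda_{\min}(K)\le C\delta\Big(\frac1A+(A^2\delta L)^2+\frac{d_1\delta}T\Big).$$

Giving about $n$ points to each part leads to $Q\approx n^{1/(d-1)}$, $R\approx n^{2/(d(d-1))}$ and $T\approx n^\alpha$.

## 5 Conclusion

**Summary and implications.** In fixed dimension, the smallest eigenvalue of the NTK reaches the order $\delta$ at a width polynomially smaller than $n/\delta$. The optimal exponent of $n$ is $1-2/(d(d-1))$. For well-spread or uniform data, a nearly linear number of parameters suffices even in low dimension.

**Limitations.** We do not track the dependence on $d$ in Theorem 1, so for growing $d$ it complements the dimension-free bounds. A factor $\log n$ separates Theorems 1 and 9. For $d\ge4$, a polynomial gap remains when $n$ lies between the two ranges in (2). All results concern shallow ReLU networks at initialization.

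**Future work.** Closing the remaining range seems to require information on the shape of the set $B$ in Lemma 5, beyond its measure. It would also be interesting to find the corresponding exponents for powers of the ReLU and for deep networks.

## A Background material

**(F1) Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $Y_j$ be independent $n\times n$ matrices with $0\preceq Y_j\preceq MI$, and let $m=\lambda_{\min}(\sum_j\mathbb EY_j)$. Then $\mathbb P(\lambda_{\min}(\sum_jY_j)\le m/2)\le ne^{-m/(8M)}$.

**(F2) Busemann's intersection inequality** (Busemann, 1953; for Borel sets, see Dann et al., 2016, Theorem 1.2). Every bounded Borel set $\Omega\subset\mathbb R^d$ satisfies $\mathbb E\operatorname{vol}_{d-1}(\Omega\cap u^\perp)^d\lesssim_d\operatorname{vol}_d(\Omega)^{d-1}$. Let $\mu_u$ be the uniform probability measure on $\mathbb S^{d-1}\cap u^\perp$. Taking $\Omega=\{tx:0\le t\le1,\ x\in E\}$ for a Borel set $E\subset\mathbb S^{d-1}$ gives
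$$\mathbb E\,\mu_u(E)^d\lesssim_d\mu(E)^{d-1}.$$

**(F3) Elementary spherical geometry.** For unit vectors $x,y$, a uniform hyperplane $u^\perp$ separates them with probability $\arccos\langle x,y\rangle/\pi\ge\|x-y\|/\pi$. Also, $\mathbb P(|\langle u,x\rangle|\le r)\le r\sqrt d$. A cap of radius $r\le1$ has measure at most $r^{d-1}/2$. A cap of radius $ar$ with $a\ge1$ contains $O_d(a^{d-1})$ points at mutual distance at least $r$.

**(F4) Two bounds of KMM** (Appendices C.6 and A.1). If unit vectors satisfy $\|x-x'\|=\delta'>0$ and $d_1\gtrsim\delta'^{-1}\log(2/\epsilon)$, then $\|\nabla f(x)-\nabla f(x')\|^2\lesssim\delta'$ with probability at least $1-\epsilon$. For independent uniform data, $\|X\|^2\lesssim1+(n+\log(1/\epsilon))/d$ with probability at least $1-\epsilon$.

**(F5) The dimension-free limiting bound** (Song, 2026). For $\delta$-separated data, $\lambda_{\min}(H)\ge\delta/(70\sqrt{\log n})$. We use this only in Corollary 3.

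## B Proofs for Section 3

### B.1 Proof of Lemma 4

Put $Y_j=\mathbf 1[|v_j|\ge1]\,\chi(u_j)\,G^{-1/2}Z(u_j)G^{-1/2}$. Then $0\preceq Y_j\preceq MI$ and $\mathbb EY_j=\mathbb P(|v_j|\ge1)I\succeq I/4$. By (F1), $\sum_jY_j\succeq(d_1/8)I$ except with probability $ne^{-d_1/(32M)}\le\epsilon$. By (1), $G^{-1/2}KG^{-1/2}\succeq d_1^{-1}\sum_jY_j$. ∎

### B.2 Proof of Lemma 5

Replacing $Z$ by $H^{-1/2}ZH^{-1/2}$, we may assume $\mathbb EZ=I$ and $\ell=\operatorname{tr}Z$. For $\Sigma\succ0$, let
$$\chi_\Sigma=\frac M{\max\{M,\operatorname{tr}(\Sigma^{-1}Z)\}}.$$
The map $\Sigma\mapsto\tau I+\mathbb E[\chi_\Sigma Z]$ is continuous and sends the compact convex set $\{\tau I\preceq\Sigma\preceq(1+\tau)I\}$ into itself. By Brouwer's theorem it has a fixed point $\Sigma$. Put $\chi=\chi_\Sigma$. Then $\chi\operatorname{tr}(\Sigma^{-1}Z)\le M$, with equality on $B$. In particular $\chi Z\preceq M\Sigma$, which is the first claim.

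Let $P$ be the spectral projection of $\Sigma$ onto eigenvalues below $1/2$. Since $I-\Sigma\preceq\mathbb E[(1-\chi)Z]$,
$$\tfrac12\operatorname{rank}P\le\operatorname{tr}(P(I-\Sigma))\le\mathbb E[\ell\,\mathbf 1_B].$$
We also have $\Sigma^{-1}\preceq2I+P\Sigma^{-1}$ and $\mathbb E[\chi Z]\preceq\Sigma$. Therefore
$$\begin{aligned}M\mu(B)=\mathbb E[\mathbf 1_B\,\chi\operatorname{tr}(\Sigma^{-1}Z)]&\le2\,\mathbb E[\ell\,\mathbf 1_B]+\operatorname{tr}(P\Sigma^{-1}\mathbb E[\chi Z])\\&\le2\,\mathbb E[\ell\,\mathbf 1_B]+\operatorname{rank}P\le4\,\mathbb E[\ell\,\mathbf 1_B].\qquad∎\end{aligned}$$

### B.3 Proof of Lemma 6

Let $\mathbf s(u)=(\operatorname{sign}\langle u,x_i\rangle)_{i\le n}$ and $S=\mathbb E[\mathbf s\mathbf s^T]$. Then $S_{ik}=h(\langle x_i,x_k\rangle)$, where $h(t)=\frac2\pi\arcsin t$.

**Lemma 12.** *For every odd $l\ge1$, $S^{\odot l}\preceq lS$.*

*Proof.* The Taylor coefficients of $h$ are nonnegative and summable. By the Schur product theorem, it suffices to show that $lh-h^l$ has nonnegative coefficients. This function vanishes at $0$, and for $l\ge3$ its derivative is
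$$l\,h'(1-h^2)(1+h^2+\dots+h^{l-3}).$$
So it suffices to treat $y(t)=(\pi^2/4-\arcsin^2t)/\sqrt{1-t^2}$, a positive multiple of $h'(1-h^2)$.

Let $\gamma_j=4^{-j}\binom{2j}j$ and write $y=\sum_j\gamma_jb_jt^{2j}$. We have
$$(1-t^2)y'-ty=-2\arcsin t=-2\sum_{j\ge0}\frac{\gamma_j}{2j+1}t^{2j+1}.$$
Comparing coefficients and using $(2j+2)\gamma_{j+1}=(2j+1)\gamma_j$ gives $b_{j+1}=b_j-2(2j+1)^{-2}$. Since $b_0=\pi^2/4=2\sum_{j\ge0}(2j+1)^{-2}$, every $b_j$ is positive. ∎

Fix $a\in\mathbb R^n$ and define a signed measure on $Y$ by $\nu(\pm x_i)=\pm a_i$. Two points $y,y'$ share a class of $\mathcal P_k$ with probability $2^{-k}(1+h(\langle y,y'\rangle))^k$. When this power is expanded, the even terms cancel because $\nu$ and $h$ are odd. Lemma 12 gives
$$\mathbb E_g\sum_{U\in\mathcal P_k}\nu(U)^2=2^{2-k}\sum_{l\text{ odd}}\binom kl a^TS^{\odot l}a\le2k\,a^TSa.$$

Almost surely the classes eventually become singletons. Stopping each point at its first unmixed class shows that $\bigcup_k\mathcal S_k$ is a partition of $Y$. Hence
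$$2|\langle a,\mathbf s(u)\rangle|=\Big|\sum_{y\in Y}\nu(y)\operatorname{sign}\langle u,y\rangle\Big|\le\sum_k\sum_{U\in\mathcal S_k}|\nu(U)|.$$
By Cauchy–Schwarz, the expectation of the right side is at most $\sum_k\sqrt{s_k(u)\cdot2k\,a^TSa}$. Thus $\mathbf s\mathbf s^T\preceq\frac12\Lambda^2S$.

The partition has at least two classes, so $\Lambda^2\ge\sum_ks_k\ge2$. The activation vector $q=(\mathbf 1+\mathbf s)/2$ therefore satisfies
$$qq^T\preceq\tfrac12(\mathbf 1\mathbf 1^T+\mathbf s\mathbf s^T)\preceq\tfrac14\Lambda^2(\mathbf 1\mathbf 1^T+S)=\Lambda^2\,\mathbb E[qq^T].$$
Taking the entrywise product with $X^TX$ gives $Z\preceq\Lambda^2H$. The bound on $\ell$ follows because $\operatorname{rank}Z\le d$. ∎

### B.4 Proof of Lemma 7

Constants in this subsection depend only on $d$. Fix a dyadic $k$, and let $Y_k$ be a maximal subset of $Y$ with mutual distances at least $1/k$. The caps $C_y$ of radius $1/k$ about $y\in Y_k$ cover $Y$.

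*Reduction to counting points.* We claim that
$$s_k(u)\lesssim e^{-ck\delta}N_k(u),\qquad N_k(u)=\sum_{y\in Y_k}e^{-ck|\langle u,y\rangle|}.\tag{3}$$

A random hyperplane meets $C_y$ with probability at most $\sqrt d/k$. The number $m_y$ of classes of $\mathcal P_k$ meeting $C_y$ is at most $2$ to the power of the number of hyperplanes meeting $C_y$. Thus $\mathbb E_g m_y^2\le(1+3\sqrt d/k)^k\lesssim1$.

A random hyperplane separates $C_y$ from $C_{y'}$ with probability at least $\|y-y'\|/\pi-2\sqrt d/k$. So the event $E_{y,y'}$ that some class of $\mathcal P_{k/2}$ meets both caps has probability $\lesssim e^{-k\|y-y'\|/(2\pi)}$. This bound is trivial for $k=1$.

Every class in $\mathcal S_k$ contains a point $q$ that shares its class in $\mathcal P_{k/2}$ with a point $q'$ of the other color. Such points satisfy $\|q-q'\|\ge\max\{\delta,|\langle u,q\rangle|\}$. If $q\in C_y$ and $q'\in C_{y'}$, it follows that $\|y-y'\|\ge t_y-3/k$, where $t_y=\max\{\delta,|\langle u,y\rangle|\}$. Summing over such pairs and using Cauchy–Schwarz,
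$$s_k(u)\le\sum_{\substack{y,y'\in Y_k\\\|y-y'\|\ge t_y-3/k}}\mathbb E_g[m_y\mathbf 1_{E_{y,y'}}]\lesssim\sum_{y\in Y_k}e^{-kt_y/(8\pi)}\sum_{y'\in Y_k}e^{-k\|y-y'\|/(8\pi)}.$$
The last sum is $O(1)$ by (F3). This proves (3).

*Counting points near a hyperplane.* For an integer $1\le a\le k$, let $N_{k,a}(u)$ count the points $y\in Y_k$ with $|\langle u,y\rangle|\le a/k$. Let $E$ be the union of the caps of radius $3a/k$ about the points of $Y_k$. These caps have overlap $O(a^{d-1})$, and $\mu(E)\lesssim n(a/k)^{d-1}$.

A counted point is within $\sqrt2a/k$ of $\mathbb S^{d-1}\cap u^\perp$, so its cap has $\mu_u$-measure $\gtrsim k^{-(d-2)}$. Hence
$$N_{k,a}(u)\lesssim a^{d-1}k^{d-2}\mu_u(E).$$
By (F2), $\|N_{k,a}\|_{L^d}\lesssim a^{2d}k^{-1/d}n^{1-1/d}$. Since $N_k\le\sum_{a=1}^ke^{-c(a-1)}N_{k,a}$, we obtain
$$\|kN_k\|_{L^\infty}\lesssim k^{d-1},\qquad\|kN_k\|_{L^d}\lesssim(nk)^{1-1/d}.$$
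Insert these bounds in (3) and sum over dyadic $k$:
$$\|\Lambda\|_{L^\infty}\lesssim\sum_kk^{\frac{d-1}2}e^{-ck\delta/2}\lesssim\delta^{-\frac{d-1}2},\qquad\|\Lambda\|_{L^{2d}}\lesssim\sum_k(nk)^{\frac{d-1}{2d}}e^{-ck\delta/2}\lesssim(n/\delta)^{\frac{d-1}{2d}}.$$
Lemma 6 completes the proof. ∎

### B.5 Proof of Lemma 8

Fix a unit vector $z\in\mathbb R^n$ and put $\mathcal E=\mathbb E[\mathbf 1_{B^c}\|J(u)z\|^2]$. Let $\rho=\kappa\delta$, where $\kappa\le1/(16d^2)$ will be chosen at the end. Constants in this subsection depend only on $d$, and not on $\kappa$.

Every $x_i$ has a coordinate of absolute value at least $d^{-1/2}$. So for some $l$, the set $\mathcal I=\{i:|[x_i]_l|\ge d^{-1/2}\}$ satisfies $\sum_{i\in\mathcal I}z_i^2\ge1/d$.

*Localization by finite differences.* For $w\in\mathbb R^d$, define
$$F(w)=\sum_{j=0}^d(-1)^j\binom djJ(w+j\rho e_l)z=\sum_{i=1}^nz_i\Psi_i(w),$$
where
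$$\Psi_i(w)=\psi_i(\langle w,x_i\rangle)x_i,\qquad\psi_i(t)=\sum_{j=0}^d(-1)^j\binom dj\dot\sigma(t+j\rho[x_i]_l).$$
The function $\psi_i$ is bounded by $2^d$ and supported in $[-d\rho,d\rho]$. It has absolute value $1$ on an interval of length $\rho|[x_i]_l|$. It is a $(d-1)$-fold difference of a compactly supported function, so it is orthogonal to all polynomials of degree at most $d-2$.

*Almost orthogonality.* For $i\ne k$, let $\theta_{ik}=\sqrt{1-\langle x_i,x_k\rangle^2}\ge\delta/\sqrt2$. Let $\phi$ be smooth and supported in the ball of radius $3$, with derivatives of orders $0,\dots,d-1$ of size $O(1)$. We claim that
$$\Big|\int\phi\,\|\Psi_i\|^2\Big|\lesssim\rho,\qquad\Big|\int\phi\,\langle\Psi_i,\Psi_k\rangle\Big|\lesssim\rho\Big(\frac\rho{\theta_{ik}}\Big)^d,\qquad\sum_{k\ne i}\Big(\frac\rho{\theta_{ik}}\Big)^d\lesssim\kappa^d.\tag{4}$$
The first bound follows from the support of $\psi_i$.

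For the second, push $\phi\,dw$ forward under $w\mapsto(s,t)=(\langle w,x_i\rangle,\langle w,x_k\rangle)$. The resulting density is
$$\theta_{ik}^{-1}\,\bar\phi\big(s,(t-s\langle x_i,x_k\rangle)/\theta_{ik}\big),$$
where $\bar\phi$ is the marginal of $\phi$ on the plane spanned by $x_i$ and $x_k$. Its $(d-1)$-th derivative in $s$ is $O(\theta_{ik}^{-d})$. Subtract its Taylor polynomial of degree $d-2$ in $s$, which integrates to zero against $\psi_i(s)$. The remainder is $O(\rho^{d-1}\theta_{ik}^{-d})$ on a square of area $O(\rho^2)$, as required.

The third bound follows by dyadic summation, since $O((r/\delta)^{d-1})$ indices $k\ne i$ have $\theta_{ik}\le r$.

*Splitting $F$.* Let $\mathcal B$ be the ball of radius $2$. The norm of a matrix is at most the largest of its absolute row and column sums. So (4), with a cutoff $\phi\ge\mathbf 1_{\mathcal B}$, gives $\|F\|_{L^2(\mathcal B)}^2\lesssim\rho$.

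Let $B'$ be the set of $w\in\mathcal B$ for which one of the points $w+j\rho e_l$, $0\le j\le d$, has its direction in $B$. Its volume is $O(\mu(B))$. Put $F_0=F\mathbf 1_{\mathcal B\setminus B'}$ and $F_1=F\mathbf 1_{B'}$. Since $J$ is invariant under positive scaling, and by Cauchy–Schwarz,
$$\|F_0\|_{L^2}^2\lesssim\mathcal E,\qquad\|F_1\|_{L^1}\lesssim\sqrt{\rho\,\mu(B)}.\tag{5}$$

*Recovering each coefficient in $d-1$ ways.* Let $b_{i,1},\dots,b_{i,d-1}$ be an orthonormal basis of $x_i^\perp$. Fix a smooth $\omega:\mathbb R^d\to[0,1]$ that equals $1$ on the ball of radius $1/(4d)$ and vanishes outside the ball of radius $1/(2d)$. The function $\Theta_{i,a}(w)=\omega(w-b_{i,a})\Psi_i(w)$ is bounded and supported in
$$T_{i,a}=\{w:\|w-b_{i,a}\|\le1/(2d),\ |\langle w,x_i\rangle|\le d\rho\}\subset\mathcal B.$$
For each $a$, (4) shows that the Gram matrix of $(\Theta_{i,a})_i$ has norm $O(\rho)$. Hence
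$$\sum_i\langle F_0,\Theta_{i,a}\rangle_{L^2}^2\lesssim\rho\,\mathcal E.\tag{6}$$
Also by (4),
$$\langle F,\Theta_{i,a}\rangle_{L^2}=m_{i,a}z_i+r_{i,a},\qquad\sum_ir_{i,a}^2\lesssim\kappa^{2d}\rho^2,\tag{7}$$
where $m_{i,a}=\int\omega(w-b_{i,a})\|\Psi_i(w)\|^2dw$. For $i\in\mathcal I$ we have $m_{i,a}\gtrsim\rho$, because $d\rho\le1/(8d)$.

Put $\beta_i=\min_a\int_{T_{i,a}}\|F_1\|$. Using the minimizing $a$ in (7) gives
$$\rho|z_i|\lesssim\beta_i+\sum_{a=1}^{d-1}\big(|\langle F_0,\Theta_{i,a}\rangle_{L^2}|+|r_{i,a}|\big)\qquad(i\in\mathcal I).\tag{8}$$

*Transversality.* The product sets $T_{i,1}\times\dots\times T_{i,d-1}$ are pairwise disjoint. To see this, suppose that $(w_1,\dots,w_{d-1})$ lies in the products for both $i$ and $k\ne i$. Let $q$ be the projection of $x_k$ onto $x_i^\perp$. Then $|\langle w_a,q\rangle|\le2d\rho$ for every $a$, and so
$$\|q\|\le\sum_a|\langle b_{i,a},q\rangle|\le2d^2\rho+\|q\|/2.$$
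This gives $\theta_{ik}=\|q\|\le4d^2\rho\le\delta/4$, a contradiction.

Integrating $\prod_a\|F_1(w_a)\|$ over these disjoint sets yields $\sum_i\beta_i^{d-1}\le\|F_1\|_{L^1}^{d-1}$. Since $d-1\ge2$, Hölder's inequality and (5) give
$$\sum_i\beta_i^2\lesssim n^{\frac{d-3}{d-1}}\rho\,\mu(B).$$

*Conclusion.* Square (8), sum over $\mathcal I$, and use (6), (7) and the last bound. After dividing by $\rho$, we have
$$\rho\le C\big(\mathcal E+\kappa^{2d}\rho+n^{\frac{d-3}{d-1}}\mu(B)\big)$$
with $C=C(d)$. Choose $\kappa$ so that $C\kappa^{2d}\le1/3$, and put $c_d=\kappa/(3C)$. Under the hypothesis on $B$, the last two terms contribute at most $2\rho/3$. Hence $\mathcal E\ge c_d\delta$. ∎

### B.6 Proof of Theorem 1

Let $c_d$ be as in Lemma 8. Apply Lemma 5 with $\tau=c_d\delta/n$ and $M=C_0W$, where $C_0=C_0(d)$ is large.

If $W=\delta^{-(d-1)}$, Lemma 7 gives $4\|\ell\|_{L^\infty}<M$, and therefore $\mu(B)=0$. Otherwise $W=n^\alpha/\delta$, and Hölder's inequality with Lemma 7 gives
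$$\mu(B)\le\Big(\frac{4\|\ell\|_{L^d}}M\Big)^d\lesssim_d\frac{(n/\delta)^{d-1}}{C_0^d\,\delta^{-d}\,n^{d-2/(d-1)}}=C_0^{-d}\,\delta\,n^{-\frac{d-3}{d-1}}.$$
In both cases Lemma 8 applies, so
$$G=\mathbb E[\chi Z]\succeq\mathbb E[\mathbf 1_{B^c}Z]\succeq c_d\delta I.$$
Since $\|H\|\le\operatorname{tr}H\le n$, we have $\tau H\preceq G$, and hence $\chi Z\preceq2MG$. By Lemma 4, $\lambda_{\min}(K)\ge c_d\delta/8$ with probability at least $1-\epsilon/2$ once $d_1\ge64M\log(2n/\epsilon)$.

For the upper bound we follow KMM. A closest pair satisfies $\lambda_{\min}(K)\le\frac12\|\nabla f(x_i)-\nabla f(x_k)\|^2$. Since $W\gtrsim_d1/\delta\ge1/\delta'$, (F4) bounds this by $O(\delta')$ with probability at least $1-\epsilon/2$. ∎

### B.7 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Constants are absolute. The number $s_k(u)$ is at most the expected number of points $y\in Y$ whose class in $\mathcal P_{k/2}$ is mixed. Put $t_y=\max\{\delta,|\langle u,y\rangle|\}$ and $r_k=8\pi\log(n)/k$.

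There are no points with $t_y<r_k$ if $r_k\le\delta$. Otherwise there are at most $2\Gamma\min\{r_k,2\}$ of them.

If $t_y\ge r_k$, then $k\ge2$. A union bound over the $n$ points of the other color shows that the class of $y$ is mixed with probability at most $ne^{-kt_y/(2\pi)}=n^{1-4t_y/r_k}$. In total, these points contribute at most $2n^{2-4\max\{1,\delta/r_k\}}\le2\cdot4^{-\delta/r_k}$.

Summing over dyadic $k$ and using $\Gamma\ge1/\delta$,
$$\Lambda(u)\lesssim\sum_{k:\,r_k>\delta}\sqrt{\Gamma\min\{\log n,k\}}+\sum_k\sqrt k\,2^{-\delta/r_k}\lesssim\sqrt{\Gamma\log n}\,\log\frac4\delta.$$
Now apply Lemma 6, and then Lemma 4 with $\chi=1$. ∎

*Proof of Corollary 3.* Put $b=\log(n/\epsilon)$. By (F3), the data fails to be $\lambda$-separated with probability at most $\binom n2\lambda^{d-1}\le\epsilon/2$. We take $\delta=\lambda$ and show that $K\succeq H/8$ outside a further event of probability $\epsilon/2$. The two conclusions then follow from (F5) and from Lemma 8 with $B=\emptyset$.

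Suppose first that $d\le b$, so that $\log(4/\lambda)\lesssim b/d$. Take a $\lambda$-net of at most $(3/\lambda)^d$ directions, and the half-widths $r=2^j\lambda\le4$ with $j\ge0$. This gives $e^{O(b)}$ slabs. The number of data points in each is binomial with mean at most $nr\sqrt d$. By Chernoff's inequality, all these numbers are $O(nr\sqrt d+b)$ with probability at least $1-\epsilon/4$.

Any slab of half-width $r\in[\lambda,1]$ lies in one of these slabs of half-width at most $4r$. Hence $\Gamma\lesssim n\sqrt d+b/\lambda$. Theorem 2, with failure probability $\epsilon/4$, then requires a width of order at most
$$(n\sqrt d+b/\lambda)\,b^4/d^2\le(n/d+1/\lambda)\,b^5.$$

If $d>b$, then $\lambda\ge e^{-3}$. By (F4), $\|X\|^2\lesssim1+n/d$ with probability at least $1-\epsilon/4$. By (F5), $Z\preceq\|X\|^2I\preceq C(1+n/d)\sqrt{\log n}\,H$. Lemma 4 applies with $\chi=1$ and failure probability $\epsilon/4$. ∎

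## C Proof of Theorem 9

In this appendix $D=d-1$, and implied constants depend only on $d$.

### C.1 Proof of Lemma 10

Write $\|y\|_H^2=y^THy$. Let $\zeta(u)$ be the minimizer in the definition of $\Phi$, and let $r(u)=J(u)(z-\zeta(u))$. Optimality gives
$$d_1\,y^TH\zeta(u)=\langle r(u),J(u)y\rangle\qquad(y\in V).$$
Take $y=\bar\zeta:=\mathbb E\zeta(u)$, average over $u$, and apply Cauchy–Schwarz. This yields $d_1^2\|\bar\zeta\|_H^2\le\mathbb E\|r\|^2$.

Put $z'=z-\sum_{j=1}^{d_1}\zeta(u_j)$. Since $z\perp V$, we have $\|z'\|\ge\|z\|$. By independence,
$$\mathbb E\Big\|J(u_1)\sum_{j\ge2}\zeta(u_j)\Big\|^2=\mathbb E\Big\|\sum_{j\ge2}\zeta(u_j)\Big\|_H^2\le d_1\mathbb E\|\zeta\|_H^2+d_1^2\|\bar\zeta\|_H^2\le\Phi.$$
As $J(u_1)z'=r(u_1)-J(u_1)\sum_{j\ge2}\zeta(u_j)$, it follows that $\mathbb E\|J(u_1)z'\|^2\le4\Phi$. The same holds for every $u_j$. Finally, (1) gives
$$\|z\|^2\lambda_{\min}(K)\le\frac1{d_1}\sum_j(v_j^2+\|w_j\|^2)\|J(u_j)z'\|^2.$$
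The factors $v_j^2+\|w_j\|^2$ have mean $d+1$ and are independent of all the directions. ∎

### C.2 Half-space sums on a lattice

For a finitely supported $c:\mathbb Z^D\to\mathbb R$, define
$$G_c(\vartheta,t)=\sum_kc_k\mathbf 1[\langle\vartheta,k\rangle>t],\qquad\hat c(\xi)=\sum_kc_ke^{-2\pi i\langle\xi,k\rangle},\qquad(\Delta c)_k=c_k-c_{k-e_1}.$$
Below, $d\theta$ is surface measure on $\mathbb S^{D-1}$.

**Lemma 13.** *Let $c=\Delta^db$ with $b$ finitely supported. For every symmetric measurable $\Omega\subset\mathbb S^{D-1}$,*
$$\int_\Omega\int_{\mathbb R}G_c(\theta,t)^2\,dt\,d\theta\lesssim\int_{\xi/\|\xi\|\in\Omega}\frac{|\hat b(\xi)|^2}{(1+\|\xi\|)^d}\,d\xi.\tag{9}$$
*For every affine $\phi:\mathbb R^D\to\mathbb R$, the sequence $\phi c$ sums to zero, and*
$$\iint G_{\phi c}(\theta,t)^2\,dt\,d\theta\lesssim\Big(\max_{\operatorname{supp}b}|\phi|+|\partial_1\phi|\Big)^2\|b\|^2.\tag{10}$$

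*Proof.* Let $c'=\Delta^Da$ with $a$ finitely supported. Since $c'$ sums to zero, $G_{c'}(\theta,\cdot)$ has compact support. Its Fourier transform at $s$ has modulus $|\hat c'(s\theta)|/(2\pi|s|)$. Plancherel's theorem and polar coordinates give
$$\int_\Omega\int G_{c'}^2=\frac1{2\pi^2}\int_{\xi/\|\xi\|\in\Omega}\frac{|\hat c'(\xi)|^2}{\|\xi\|^d}\,d\xi\lesssim\int_{\xi/\|\xi\|\in\Omega}\frac{|\hat a(\xi)|^2}{(1+\|\xi\|)^d}\,d\xi\lesssim\|a\|^2.$$
The first inequality uses $|\hat c'|\lesssim\min\{1,\|\xi\|\}^D|\hat a|$ and $2D\ge d$. The second uses the periodicity of $\hat a$ and $d>D$.

Taking $a=\Delta b$ proves (9). For (10), the product rule for differences gives $\phi c=\Delta^Da$ with $a_k=(\Delta(\phi b))_k-d\,(\partial_1\phi)\,b_{k-e_1}$. ∎

### C.3 Proof of Lemma 11

*Coordinates.* Put $\gamma=3\delta$. To $p\in\mathbb R^D$ associate $\tilde p=(\gamma p,1)\in\mathbb R^d$ and the data point $\tilde p/\|\tilde p\|$. If $\gamma\|p\|,\gamma\|p'\|\le1/2$, the sine of the angle between $\tilde p$ and $\tilde p'$ is at least $\frac45\gamma\|p-p'\|$. So points of this region at mutual distance at least $1/2$ give $\delta$-separated data.

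Write $u=(\theta,-\gamma t)/\sqrt{1+\gamma^2t^2}$ with $\theta\in\mathbb S^{D-1}$ and $t\in\mathbb R$. The neuron $u$ is active at $p$ exactly when $\langle\theta,p\rangle>t$. Moreover,
$$d\mu(u)\lesssim\delta\,d\theta\,dt.\tag{11}$$

*The dataset.* The core consists of the points
$$p(k)=\frac k{1+k_D/L},\qquad k\in\{0,\dots,2Q\}^D.$$
On $[0,2Q]^D$ this map has derivative $I+O(1/R)$. For $C$ large, core points are therefore at mutual distance at least $1/2$.

A *column* is a line parallel to $e_1$ whose other coordinates are integers satisfying
$$0\le p_l<L\quad(2\le l\le D-1),\qquad L\le p_D<L+R^2.$$
There are $T$ columns. Let $\Xi=\{\xi\in\frac12e_1+\mathbb Z^D:\|\xi\|\le2A\}$. The shield consists of the integer points $p$ in columns such that $|\langle\xi,p\rangle|\le C_1A^2R$ for some $\xi\in\Xi$. The constant $C_1=C_1(d)$ is fixed below, before $C$ is chosen.

Every $\xi\in\Xi$ has $|\xi_1|\ge1/2$. So the shield has $O(A^{D+2}RT)$ points, all of norm $O(A^2L)$. It is at distance at least $1$ from the core, since core points have $p_D\le2Q\le L-1$. The condition $CA^2\delta L\le1$ ensures $\gamma\|p\|\le1/2$ throughout. The dataset is therefore $\delta$-separated and has the stated size.

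*The test vector.* Let $b_k=(-1)^{k_1}$ on $\{0,\dots,Q-1\}^D$ and $b_k=0$ elsewhere, and let $c=\Delta^db$. Then $c$ is supported in $\{0,\dots,2Q\}^D$. All terms in the difference defining $c_k$ have the same sign, so $|c_k|\ge1$ on the support of $b$.

Define $z$ to be $c_k\|(\gamma k,1+k_D/L)\|$ at $p(k)$ and zero on the shield. Then $\|z\|^2\ge Q^D$. With $\vartheta=\theta-te_D/L$,
$$J(u)z=\sum_kc_k\mathbf 1[\langle\vartheta,k\rangle>t]\,(\gamma k,\ 1+k_D/L).\tag{12}$$
Put $g(u)=G_c(\vartheta,t)$.

We need a change of variables. Let $\varphi\ge0$ on $\mathbb R^D\times\mathbb R$ be invariant under positive scaling, and suppose that $\varphi(y,s)=0$ unless $|s|\le2\sqrt DQ\|y\|$. Then
$$\mathbb E\,\varphi(\vartheta,t)\lesssim\delta\iint\varphi(\theta,t)\,dt\,d\theta.\tag{13}$$
Indeed, for any scale-invariant function, the integral with respect to $dt\,d\theta$ is $d$ times the Lebesgue integral over $\{\|y\|\le1\}\times\mathbb R$. The shear $(y,s)\mapsto(y',s)=(y-se_D/L,s)$ preserves Lebesgue measure. If $\|y\|\le1$ and $\varphi(y',s)\ne0$, then $\|y'\|\le1+2\sqrt D\|y'\|/R$, so $\|y'\|\le2$. The shear thus increases the integral by a factor of at most $2^d$, and (13) follows from (11).

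The support condition holds for $G_{\phi c}^2$ whenever $\phi$ is affine, because $\phi c$ sums to zero. Applying (10) and (13) with $\phi=1$, $\phi=\gamma k_l$ and $\phi=k_D/L$, we obtain from (12)
$$\mathbb Eg^2\lesssim\delta Q^D,\qquad\mathbb E\|J(u)z-g(u)e_d\|^2\lesssim\delta Q^D(\delta^2Q^2+R^{-2}).\tag{14}$$

*Concentration near rational directions.* With $s=\xi-e_1/2$,
$$|\hat b(\xi)|^2=\prod_{l=1}^D\frac{\sin^2(\pi Qs_l)}{\sin^2(\pi s_l)}.$$
Each factor has integral $Q$ over a period. The points at distance more than $A/(Q\sqrt D)$ from the integers contribute $O(Q/A)$ to this integral.

Let $\Omega$ be the symmetric set of directions of vectors within distance $A/Q$ of $\Xi$. A frequency whose direction is outside $\Omega$ either has norm greater than $A$, or is at distance greater than $A/Q$ from $\frac12e_1+\mathbb Z^D$. Summing over unit cubes, each of these two regions contributes $O(Q^D/A)$ to the right side of (9).

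Let $B$ be the set of $u$ with $g(u)\ne0$ and $\vartheta/\|\vartheta\|\in\Omega$. Applying (9) to the complement of $\Omega$, and then (13), gives
$$\mathbb E[g^2\mathbf 1_{B^c}]\lesssim\delta Q^D/A.\tag{15}$$

*Cancellation by the shield.* Fix $u\in B$. Then $\vartheta$ is a positive multiple of some $\xi'$ with $\|\xi'-\xi\|\le A/Q\le1/4$ and $\xi\in\Xi$. In particular, $|\xi_1'|\ge1/4$ and $\|\xi'\|\le3A$. The active half-space of $u$ is
$$\{p:\langle\xi',p\rangle>t'(1-p_D/L)\},\qquad t'=t\|\xi'\|/\|\vartheta\|.$$
Since $g(u)\ne0$, we have $|t'|\lesssim AQ$.

The boundary of this half-space crosses each column at one point $p^*$. There $|1-p_D^*/L|\le R/Q$, so $|\langle\xi',p^*\rangle|\lesssim AR$ and $\|p^*\|\lesssim AL$. Consequently
$$|\langle\xi,p^*\rangle|\lesssim AR+\frac AQ\,AL\lesssim A^2R.$$
Choose $C_1$ so large that all integer points of the column within distance $d+1$ of $p^*$ belong to the shield.

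In each column, choose $d+1$ consecutive integer points of which exactly one, an endpoint, is active. Place on them the $d$-th difference of a point mass of size $\pm1/T$, with the sign chosen so that the active point has coefficient $1/T$. Summing over the columns gives a sequence $c'=\Delta^db'$, supported on the shield, with $\|b'\|^2=1/T$.

Let $\zeta_u$ have entries $c'_p\|\tilde p\|$ on the shield and zero on the core. Then $J(u)\zeta_u$ is an average of $T$ vectors $\tilde p$. For any neuron $u'$, the coordinates of $J(u')\zeta_u$ are the half-space sums $G_{\phi c'}$ with $\phi=\gamma p_l$ or $\phi=1$. Using (10) and (11) for the second bound, we obtain
$$\|J(u)\zeta_u-e_d\|\lesssim A^2\delta L,\qquad\zeta_u^TH\zeta_u\lesssim\delta/T.\tag{16}$$

*Conclusion.* Apply Lemma 10 with $V$ the space of vectors supported on the shield. To bound $\Phi$, choose $\zeta=g(u)\zeta_u$ for $u\in B$ and $\zeta=0$ otherwise. By (14), (15) and (16),
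$$\Phi\lesssim\delta Q^D\Big(\delta^2Q^2+R^{-2}+\frac1A+(A^2\delta L)^2+\frac{d_1\delta}T\Big).$$
The first two terms are dominated by the next two, and $\|z\|^2\ge Q^D$. ∎

### C.4 Choice of parameters

Let $C$ be as in Lemma 11 and put $A=3C/\eta$. Choose $c_1>0$ so that $CA^2c_1\le\eta/3$ and $C(1+A^{d+1})c_1\le1$. Put $N=c_1n$ and $L_0=c_1/\delta$. We seek real numbers $R\le Q$ with
$$Q^D\le N,\qquad R^3(RQ)^{D-2}\le N,\qquad RQ\le L_0.\tag{17}$$

The pair $R_1=N^{2/(dD)}$, $Q_1=N^{1/D}$ satisfies $R_1\le Q_1$ and gives equality in the first two conditions. If $R_1Q_1\le L_0$, we take this pair and obtain $T=N/R_1=N^\alpha$.

Otherwise, take
$$R=\min\big\{(N/L_0^{D-2})^{1/3},\ L_0^{1/2}\big\},\qquad Q=L_0/R.$$
Then $R\le Q$ and the last two conditions in (17) hold. If the first term attains the minimum, then $R\ge R_1$, so $Q\le Q_1$. If the second does, then $Q=R$, so $Q^D\le R^3(RQ)^{D-2}\le N$. The first condition in (17) thus holds in both cases, and
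$$T=R^2L_0^{D-2}=\min\big\{N^{2/3}L_0^{(d-3)/3},\ L_0^{d-2}\big\}.$$

In all cases $R\ge\min\{R_1,L_0^{1/2}\}\ge CA+1$, provided the constant $c$ in the theorem is small. Rounding $R$ and $Q$ down to integers preserves (17) and $CA\le R\le Q$, and changes $T$ by a factor depending only on $d$. Hence, for some $c_2=c_2(d,\eta)>0$,
$$T/\delta\ge c_2\min\{W,\ n^{2/3}\delta^{-d/3}\}.$$
Lemma 11 now gives a $\delta$-separated dataset of at most $n$ points with
$$\mathbb E\,\lambda_{\min}(K)\le\delta\Big(\frac{2\eta}3+\frac{Cd_1\delta}T\Big).$$
Taking $c\le\eta c_2/(3C)$ completes the proof of Theorem 9. ∎
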